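# Generalization in Equilibrium Estimation using Interval Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas, Gupta and Paschalidis estimate an equilibrium model by making the observed states approximate solutions of a variational inequality. They bound the probability that the fit generalizes poorly by a binomial tail, which they obtain by citing the exact feasibility theorem of Campi and Garatti. We give a short, self-contained proof of the same bound. The subsets of a finite data set are partitioned into intervals, and one polynomial factorization bounds the number of subsets that give a poor fit. The proof covers degenerate problems. It uses no moment problem, no auxiliary randomization, no limit of perturbed solutions and no Helly-type theorem.

## 1 Introduction

Prices set by competing firms and flows on a congested road network are commonly modeled as equilibria. The states of such systems can be recorded, but the utilities and costs behind them usually cannot. Bertsimas, Gupta and Paschalidis [1] estimate these primitives by fitting a variational inequality (VI) that the recorded states nearly solve. Such a fit is useful only if future states nearly solve it too.

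Theorem 6 of [1] gives this assurance. Suppose that $m$ parameters are fitted to $N$ independent observations by minimizing the largest residual, and that this problem is convex. Then, outside a set of samples of probability at most

$$
\beta(\alpha)=\sum_{i=0}^{m}\binom Ni\alpha^i(1-\alpha)^{N-i},\tag{1}
$$

a new observation exceeds the fitted residual with probability at most $\alpha$. We take this to be the main theorem of [1]. Theorems 3–5 there are reformulations, obtained from one use of duality or of orthogonal projection. The other generalization bound, Theorem 7, is false as stated (see Section 5.2), and Theorem 8 is deduced from Theorems 6 and 7.

Much of the difficulty comes from *degeneracy*: several different minimal subsets of the data may determine the same fit. This is common in equilibrium estimation. It arises when a traffic pattern is recorded twice, or when prices are observed without noise and many small subsets each identify the demand function.

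The proof in [1] is a reduction to the theorem of Campi and Garatti [7], which contains all of the work. They first treat *fully supported* programs, in which the number of constraints supporting the solution equals the number of variables, by solving a moment problem. For a general program they perturb the constraints at random, embed the result in a fully supported problem, and let the perturbation vanish. See [4] for a related treatment. Calafiore [5, Theorem 4.1 and Corollary 4.6] has recently given a streamlined proof for the nondegenerate case, using the Hausdorff moment theorem and padding the support with random marks. The degenerate case needs more: he shows in [6] that a bound on the size of the determining subsets does not by itself imply the classical binomial bound. According to [6, Section 1.2], Zhang and Yang have removed the assumption in [7] that the feasible sets have nonempty interior. We know their work only through that description and have not compared proofs with it.

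Our argument is simpler than those of [5, 7] in three respects.

1. **No reduction to the fully supported case.** Determining sets of all sizes up to the dimension enter a single polynomial identity, so nothing is padded or embedded.
2. **No moment problem.** We never identify the law of the violation probability. The bound is read from one coefficient of a polynomial.
3. **No convergence analysis for degeneracy.** We perturb finitely many polytopes once, preserving only which of their intersections are empty. The estimator itself is never perturbed.

Several ingredients are borrowed. Counting subsets according to the constraints that determine their solution goes back to Clarkson [8] and to Gärtner and Welzl [9], who solve the resulting identities for nondegenerate problems whose bases all have the same size. The link between nondegeneracy and interval partitions appears in [3, 10]. Replacing convex sets by polytopes in general position is a standard device in the study of intersection patterns; see [11]. Passing from a finite population to independent sampling is also used in [6], for a bound with one more binomial term. Our contribution is to partition separately the subsets that share a given fit (Lemma 1), and to replace padding and moments by a factorization (Lemma 2).

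Section 2 describes the estimator, and Section 3 states the two lemmas. Section 4 gives the guarantees, Section 5 discusses their scope, and Section 6 concludes. The complete proof is in Appendix A.

We write $[M]=\{1,\dots,M\}$ and use the Euclidean norm. For sets $\mathcal K_j\subseteq\mathbb R^d$ and an index set $S$, we put $\mathcal K_S=\bigcap_{j\in S}\mathcal K_j$, with $\mathcal K_\emptyset=\mathbb R^d$. Binomial coefficients outside their usual range are zero. As in [1, 7], the events considered are assumed measurable.

## 2 Inverse Variational Inequalities: Background

### 2.1 Approximate Equilibria

An observation $\xi=(\mathbf x,\mathbf A,\mathbf b,C)$ consists of a feasible set $\mathcal F=\{\mathbf u\in C:\mathbf A\mathbf u=\mathbf b\}$, where $C\subset\mathbb R^n$ is a proper cone, and a state $\mathbf x\in\mathcal F$. The model is a function $\mathbf f(\mathbf x;\theta)\in\mathbb R^n$, continuous in a parameter $\theta$ that ranges over a nonempty compact set $\Theta\subset\mathbb R^m$. The *residual* of the observation is

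$$
\epsilon(\theta,\xi)=\sup_{\mathbf u\in\mathcal F}\ \mathbf f(\mathbf x;\theta)^T(\mathbf x-\mathbf u)\ \in[0,\infty].
$$

The state $\mathbf x$ is a *$z$-approximate equilibrium* of $\mathrm{VI}(\mathbf f(\cdot;\theta),\mathcal F)$ if $\epsilon(\theta,\xi)\le z$. It solves the VI if the residual is zero.

### 2.2 Parametric Estimation

Given observations $\xi_1,\dots,\xi_N$, the estimator $(z_N,\theta_N)$ solves

$$
\min_{z\ge0,\ \theta\in\Theta}\ z\qquad\text{s.t.}\quad\epsilon(\theta,\xi_j)\le z,\quad j=1,\dots,N.\tag{2}
$$

This is the parametric problem of [1] with the $\ell_\infty$-norm. There the constraints are written in dual form. Under a Slater condition, conic duality [2, Section 5.9] says that $\epsilon(\theta,\xi)\le z$ if and only if some $\mathbf y$ satisfies

$$
\mathbf f(\mathbf x;\theta)-\mathbf A^T\mathbf y\in C^*,\qquad \mathbf f(\mathbf x;\theta)^T\mathbf x-\mathbf b^T\mathbf y\le z.
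$$

(In [1], $C$ is written for the dual cone $C^*$; the two agree for the usual self-dual cones.) We will not need the dual form.

The hypothesis in [1] that the problem is convex in $\theta$ reads as follows.

**Assumption 1.** The set $\Theta$ is convex, and so is $\mathcal K(\xi)=\{(z,\theta)\in\mathbb R_+\times\Theta:\epsilon(\theta,\xi)\le z\}$ for every observation $\xi$.

When (2) has several solutions, [1] asks for a tie-breaking rule and suggests the solution of least norm. We allow any rule of the following kind. Section 5.2 shows that the theorem is false for completely arbitrary rules.

**Assumption 2.** Ties are broken by taking the first optimal parameter in a fixed total order $\prec$ on $\Theta$. Every set $\{\theta':\theta'\prec\theta\}$ is convex, and every nonempty compact convex subset of $\Theta$ has a first element.

**Remark 1 (Admissible rules).** Assumption 2 holds if parameters are compared lexicographically by finitely many continuous convex functions, followed by their coordinates. Indeed, given $\theta',\theta''\prec\theta$, consider the first function on which either differs from $\theta$. A proper convex combination of $\theta'$ and $\theta''$ is strictly better than $\theta$ on that function and no worse on the earlier ones. First elements exist by compactness. The least-norm rule is the case of the single function $\|\theta\|$.

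The residual is a supremum of continuous functions of $\theta$, so it is lower semicontinuous. Hence, if (2) is feasible, its optimal parameters form a nonempty compact convex set, and $\theta_N$ is well defined. If (2) is infeasible, we set $z_N=\infty$ and let $\theta_N$ be the first element of $\Theta$.

## 3 Interval Partitions

For finite sets $B\subseteq T$, the *interval* $[B,T]$ is the family of all $S$ with $B\subseteq S\subseteq T$. We call it a *$d$-interval* if $|B|\le d$. Intuitively, the constraints in $B$ force a solution, and those in $T\setminus B$ can be added without changing it.

The first lemma contains the geometry of the proof.

**Lemma 1.** *Let $J$ be finite, and let $\mathcal L$ and $\mathcal K_j$, $j\in J$, be convex subsets of $\mathbb R^d$ with $\mathcal K_J\neq\emptyset$. Then the family*

$$
\mathcal D=\{S\subseteq J:\mathcal K_S\cap\mathcal L=\emptyset\}
$$

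*can be partitioned into $d$-intervals.*

We will take $\mathcal L$ to be the set of points preferred to a given fit, and $J$ to index the constraints that the fit satisfies. Then $\mathcal D$ consists of the subsets of the data that produce this fit.

The second lemma contains the counting.

**Lemma 2.** *Let $d\le q\le M$ be integers, and let the subsets of $[M]$ be partitioned into $d$-intervals. Call $[B,T]$ low if $|T|<M-q+d$. Then the number of $N$-element sets in low intervals is at most*

$$
\sum_{i=0}^{d-1}\binom qi\binom{M-q}{N-i}.
$$

## 4 Generalization Guarantees

We now impose the sampling assumptions of [1].

**Assumption 3.** The observations are independent copies of a random observation $\tilde\xi$ with law $\mathbb P$. Almost surely, its feasible set $\tilde{\mathcal F}$ satisfies a Slater condition and contains its state $\tilde{\mathbf x}$.

**Theorem 1** ([1, Theorem 6]). *Suppose Assumptions 1–3 hold, and let $0<\alpha<1$. With probability at least $1-\beta(\alpha)$ over the sample,*

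$$
\mathbb P\Big(\tilde{\mathbf x}\text{ is a }z_N\text{-approximate equilibrium of }\mathrm{VI}\big(\mathbf f(\cdot;\theta_N),\tilde{\mathcal F}\big)\Big)\ge1-\alpha.
$$

The proof regards the sample as part of a larger data set of size $M$. Lemmas 1 and 2 bound the fraction of its $N$-element subsets that fit the rest poorly, and this bound tends to (1) as $M$ grows. The details are in Appendix A.3.

**Remark 2 (Prediction).** Write $\mathbf f=\mathbf f(\cdot;\theta_N)$. Suppose that $\mathbf f$ is strongly monotone with parameter $\gamma>0$ and that $\hat{\mathbf x}$ solves $\mathrm{VI}(\mathbf f,\tilde{\mathcal F})$. The standard error bound (see [1, Theorem 1], where it is credited to Pang) is

$$
\gamma\|\tilde{\mathbf x}-\hat{\mathbf x}\|^2\le(\mathbf f(\tilde{\mathbf x})-\mathbf f(\hat{\mathbf x}))^T(\tilde{\mathbf x}-\hat{\mathbf x})\le\mathbf f(\tilde{\mathbf x})^T(\tilde{\mathbf x}-\hat{\mathbf x})\le\epsilon(\theta_N,\tilde\xi).
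$$

Thus, with confidence $1-\beta(\alpha)$, the prediction error is at most $\sqrt{z_N/\gamma}$ with probability at least $1-\alpha$. This is [1, Theorem 8(i)], with the inner probability $1-\alpha$ restored.

## 5 Extensions and Limitations

### 5.1 Finite Populations and General Convex Programs

Independence is used only in the last step of the proof. The intermediate bound (4) is deterministic, so it also gives a hypergeometric guarantee for a training set drawn without replacement from a fixed data set.

The same proof applies to arbitrary convex constraints in $\mathbb R^d$, with $d-1$ in place of $m$. It suffices that the solution for each finite family of constraints exists and is the first feasible point in a total order with convex strict lower sets. This recovers the upper bound of [7]. The constraint sets need not be closed or have interior points.

### 5.2 Two Counterexamples

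Both examples use the fixed feasible set $\mathcal F=\{\mathbf u\in\mathbb R^2_+:u_1+u_2=1\}$. The states are $\mathbf x=(s,1-s)$, with $s$ uniform on a finite subset of $[\frac12,1]$. The model is $\mathbf f(\mathbf x;\theta)=(g(x_1,\theta),0)$, where $g\ge0$ is convex in $\theta$ and vanishes for $x_1$ outside that finite subset. The residual is then $s\,g(s,\theta)$.

**Arbitrary tie-breaking.** Let $\Theta$ be the unit disc, and let $\mathbf v_1,\dots,\mathbf v_r$ be distinct points of its boundary. Take one value $s_I$ for each $I\subseteq[r]$, and let $g(s_I,\theta)$ be the distance from $\theta$ to $\operatorname{conv}(\{\mathbf 0\}\cup\{\mathbf v_i:i\in I\})$. Then $z_N=0$, and $\mathbf v_i$ has residual zero exactly when $i\in I$.

Consider a rule that prefers the points $\mathbf v_i$ to all others. With probability $1-(1-2^{-N})^r$ it selects one of them, and a new residual then exceeds $z_N$ with probability $\frac12$. For $N=3$ we have $\beta(\frac14)<1$, so the conclusion of Theorem 1 fails for large $r$. Assumption 2 therefore cannot simply be dropped.

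**The Rademacher bound.** Take $2N$ values $s_1,\dots,s_{2N}$, and let

$$
\Theta=\Big\{\theta\in[0,1]^{2N}:\sum_i\theta_i=N\Big\},\qquad g(s_i,\theta)=\theta_i.
$$

At most $N$ of the values are observed, so $z_N=0$. Yet every $\theta\in\Theta$ has expected residual at least $\frac14$. In the notation of [1], we have $R=1$ and $\overline B=2$. Theorem 7(i) there, with $p=1$ and $\beta=\frac12$, asserts that with probability at least $\frac12$ the expected residual is at most

$$
\frac{8+4\sqrt{\log4}}{\sqrt N}<\frac{13}{\sqrt N}.
$$

For $N=10^4$ this fails on every sample. The faulty step is [1, Lemma 3], which infers a Rademacher complexity of order $N^{-1/2}$ from boundedness alone. It plays no part in Theorem 6 of [1].

## 6 Conclusion

We have derived the binomial guarantee for inverse variational inequalities from two finite facts. Convexity partitions the subsets of the data into intervals whose least members have at most $m+1$ elements. A comparison of degrees then limits how many subsets can give a poor fit. The argument is the same for degenerate and nondegenerate problems and loses nothing in the bound.

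## References

1. Bertsimas, D., Gupta, V., Paschalidis, I.Ch.: Data-driven estimation in equilibrium using inverse optimization. Math. Program. 153, 595–633 (2015). arXiv:1308.3397
2. Boyd, S., Vandenberghe, L.: Convex Optimization. Cambridge University Press (2004)
3. Brise, Y., Gärtner, B.: Clarkson's algorithm for violator spaces. arXiv:0906.4706 (2009)
4. Calafiore, G.C.: Random convex programs. SIAM J. Optim. 20, 3427–3464 (2010)
5. Calafiore, G.C.: Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification. arXiv:2609.01355 (2026)
6. Calafiore, G.C.: Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351 (2026)
7. Campi, M.C., Garatti, S.: The exact feasibility of randomized solutions of uncertain convex programs. SIAM J. Optim. 19, 1211–1230 (2008)
8. Clarkson, K.L.: A bound on local minima of arrangements that implies the upper bound theorem. Discrete Comput. Geom. 10, 427–433 (1993)
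9. Gärtner, B., Welzl, E.: A simple sampling lemma: analysis and applications in geometric optimization. Discrete Comput. Geom. 25, 569–590 (2001)
10. Matoušek, J.: Removing degeneracy in LP-type problems revisited. Discrete Comput. Geom. 42, 517–526 (2009)
11. Wegner, G.: $d$-collapsing and nerves of families of convex sets. Arch. Math. 26, 317–321 (1975)

## Appendix A Proofs

### A.1 Proof of Lemma 1

If $\mathcal L=\emptyset$, then $\mathcal D=[\emptyset,J]$. Otherwise, we first arrange that no point lies on the boundary of more than $d$ of the sets $\mathcal K_j$.

Pick a point in $\mathcal K_J$ and a point in each nonempty $\mathcal K_S\cap\mathcal L$. Replace $\mathcal L$ and each $\mathcal K_j$ by the convex hull of the picked points that it contains. This preserves both $\mathcal D$ and the condition $\mathcal K_J\ne\emptyset$. Now describe each polytope $\mathcal K_j$ by finitely many linear inequalities, and increase all the right-hand sides slightly. By compactness, $\mathcal D$ is again unchanged. The right-hand sides for which $d+1$ given inequalities can be tight at one point form a null set, namely the image of a linear map $\mathbb R^d\to\mathbb R^{d+1}$. A generic small increase therefore has the required property.

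For $S\subseteq J$, let $\mathbf y_S$ be the point of $\mathcal K_S$ nearest to $\mathcal L$, with ties broken by least norm. It exists and is unique. Put

$$
B=\{j\in S:\mathbf y_S\in\partial\mathcal K_j\},\qquad T=B\cup\{j\in J:\mathbf y_S\in\operatorname{int}\mathcal K_j\}.
$$

Then $|B|\le d$ and $S\in[B,T]$. Moreover, $\mathbf y_B=\mathbf y_S$. If not, a small step from $\mathbf y_S$ toward the better point $\mathbf y_B$ would stay in $\mathcal K_S$ and, by convexity, improve on $\mathbf y_S$.

Every $S'\in[B,T]$ satisfies $\mathbf y_S\in\mathcal K_{S'}\subseteq\mathcal K_B$. Hence $\mathbf y_{S'}=\mathbf y_S$, and $S'$ yields the same pair $B,T$. These intervals therefore partition the subsets of $J$. Since $S\in\mathcal D$ exactly when $\mathbf y_S\notin\mathcal L$, the family $\mathcal D$ is a union of some of them. ∎

### A.2 Proof of Lemma 2

Summing $t^{|S|}$ over all $S\subseteq[M]$, one interval at a time, gives

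$$
(1+t)^M=\sum_{[B,T]}t^{|B|}(1+t)^{|T|-|B|}.
$$

Let $P(t)$ be the contribution of the low intervals, so that $\deg P<M-q+d$. Every other interval has $|T|-|B|\ge M-q$. Together those intervals contribute $(1+t)^{M-q}G(t)$, where $G$ is a polynomial with nonnegative coefficients. Thus

$$
P(t)=(1+t)^{M-q}\,\big[(1+t)^q-G(t)\big].\tag{3}
$$

The polynomial in brackets has degree less than $d$, and its coefficient of $t^i$ is at most $\binom qi$. Taking the coefficient of $t^N$ in (3) proves the lemma. ∎

### A.3 Proof of Theorem 1

Extend the sample to an i.i.d. sequence $\xi_1,\xi_2,\dots$. Put $d=m+1$ and $\mathcal K_j=\mathcal K(\xi_j)\subseteq\mathbb R^d$, and fix $M\ge N$. For $S\subseteq[M]$, let $(z(S),\theta(S))$ be the fit to the observations indexed by $S$, and let

$$
v_M(S)=\big|\{j\in[M]:\epsilon(\theta(S),\xi_j)>z(S)\}\big|.
$$

*Partition.* Group the subsets of $[M]$ by their fit. For a fit $(z,\theta)$ with $z<\infty$, let

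$$
J=\{j\in[M]:(z,\theta)\in\mathcal K_j\},\qquad
\mathcal L=\big([0,z)\times\Theta\big)\cup\big(\{z\}\times\{\theta':\theta'\prec\theta\}\big).
$$

The set $\mathcal L$ of preferred points is convex by Assumptions 1 and 2. A set $S$ has this fit exactly when $S\subseteq J$ and $\mathcal K_S\cap\mathcal L=\emptyset$. Since $(z,\theta)\in\mathcal K_J$, Lemma 1 partitions the group into $d$-intervals $[B,T]$ with $T\subseteq J$.

The sets with $z(S)=\infty$, if there are any, have $v_M(S)=0$. They are the sets $S$ for which the convex domains $\Theta_j=\{\theta\in\Theta:\epsilon(\theta,\xi_j)<\infty\}$, $j\in S$, have no common point. Lemma 1 partitions this group too: apply it to $\mathcal L=\{1\}\times\Theta$ and the convex cones generated by the sets $\{1\}\times\Theta_j$, each taken to include the origin.

*Count.* All subsets of $[M]$ are now partitioned into $d$-intervals, and $v_M(S)\le M-|T|$ whenever $S\in[B,T]$. For $d\le q\le M$, a set with $v_M(S)>q-d$ therefore lies in a low interval. By Lemma 2,

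$$
\big|\{S\subseteq[M]:|S|=N,\ v_M(S)>q-d\}\big|\le\sum_{i=0}^{m}\binom qi\binom{M-q}{N-i}.\tag{4}
$$

*Limit.* Take $M$ large and $q=\lfloor\alpha M\rfloor$. By symmetry, $v_M(S)$ has the same law for every $N$-element set $S$. Taking expectations in (4) gives

$$
\Pr\big(v_M([N])>\alpha M\big)\le\sum_{i=0}^{m}\frac{\binom qi\binom{M-q}{N-i}}{\binom MN}\ \longrightarrow\ \beta(\alpha)\qquad(M\to\infty).
$$

Let $V=\mathbb P(\epsilon(\theta_N,\tilde\xi)>z_N)$, a function of $\xi_1,\dots,\xi_N$. The strong law of large numbers, applied conditionally on these observations, gives $v_M([N])/M\to V$ almost surely. On the event $V>\alpha$, we thus have $v_M([N])>\alpha M$ for all large $M$, almost surely. Fatou's lemma yields $\Pr(V>\alpha)\le\beta(\alpha)$, which is the theorem. ∎
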